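# Learning Horn Sentences Needs Nearly Antipodal Queries, Unless CNF Is Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horn sentences over $n$ variables are learnable in polynomial time from equivalence and membership queries. We ask how far the membership queries must stray from the examples the learner has received. Fix any $\gamma>4/5$. We show that a polynomial-time learner whose queries stay within Hamming distance $n-n^\gamma$ of its examples would yield a randomized polynomial-time algorithm for learning all CNF formulas with membership queries. Standard cryptographic assumptions exclude such an algorithm. The result holds for arbitrary hypotheses, in both the exact and the PAC model. In the other direction, distance $n-c\sqrt{n\log n}$ suffices for every constant $c$ and all large $n$. We also show that intersections of at most $n^{1-\delta}$ negative examples do not suffice as queries, unless CNF formulas are learnable with no membership queries at all.

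**Keywords.** Horn sentences, local membership queries, exact identification, PAC learning, reductions, lower bounds

## 1. The problem

Angluin, Frazier and Pitt (1992) proved that propositional Horn sentences can be exactly identified in polynomial time with equivalence and membership queries. They first examined the method used for monotone formulas (Valiant, 1984; Angluin, 1988), which alters a counterexample one variable at a time, and showed that it can cycle. Their algorithms HORN and HORN1 instead query intersections of negative counterexamples. Such a query can combine as many as $n+1$ counterexamples and need not resemble any of them.

This paper asks whether that feature can be removed. The question matters because a teacher who can classify natural examples may be unable to classify artificial ones. For this reason Awasthi, Feldman and Kanade (2013) introduced *$r$-local* membership queries, which must lie within Hamming distance $r$ of an example the learner has received. They gave algorithms with logarithmic radius for restricted distributions. They also showed, under cryptographic assumptions, that for specially constructed classes each increase in the radius adds power.

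The closest earlier lower bounds are due to Bary-Weisberg, Daniely and Shalev-Shwartz (2016). By repeating every variable many times, they showed that radius $n^{1-\delta}$ does not help in learning DNF formulas, automata and several other classes. They do not discuss Horn sentences, but their argument carries over, since equality of two variables is a Horn condition. It says nothing about linear radius, and balls of radius $0.51n$ already contain almost every assignment.

We show that even radius $n-o(n)$ can be too small. Our results are as follows.

1. For each fixed $\gamma\in(4/5,1)$, learning Horn sentences with $(n-n^\gamma)$-local queries is as hard, under a randomized reduction, as learning general CNF formulas with unrestricted membership queries (Theorem 1).
2. For each constant $c$ and all large $n$, Horn sentences are exactly learnable in polynomial time with $(n-c\sqrt{n\log n})$-local queries (Theorem 2).
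3. Horn sentences without positive literals are learnable in randomized quasi-polynomial time with radius $n/\log n$ (Theorem 3). Theorem 1 also preserves quasi-polynomial time. So one positive literal per clause moves the radius needed at this time scale from $o(n)$ to $n-o(n)$, unless CNF formulas are learnable with membership queries in quasi-polynomial time.
4. For each fixed $\delta>0$, learning Horn sentences with queries that are intersections of at most $n^{1-\delta}$ negative examples is as hard as learning CNF formulas without membership queries. For deterministic polynomial-time exact learners with Horn hypotheses it is impossible unconditionally (Theorem 4).

A learner subject to the first restriction may query all but $2^{o(n)}$ of the $2^n$ assignments as soon as it has one example. The only forbidden assignments are those that are nearly the complement of every example it has seen. Angluin, Frazier and Pitt noted that a second positive literal per clause makes their problem as hard as learning CNF. Theorem 1 shows that removing this small set of queries has the same effect.

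The main step is a polynomial-size Horn sentence in which every model with at least $n^\gamma/2$ true variables can be decoded into a list of assignments to a given CNF formula. Several ingredients come from elsewhere. Encoding examples so that queries can be simulated is the strategy of Angluin and Kharitonov (1995). Growing a short list one bit at a time appears in Goldreich and Levin (1989) and, for constraint problems, in Grohe and Marx (2014). We separate the list by hashing in two stages, in the spirit of Fredman, Komlós and Szemerédi (1984). Marx (2013) used hash families inside monotone circuits to control assignments of small weight. Our guard variables form a disperser (Sipser, 1988).

Section 2 fixes notation. Section 3 describes the construction, and Section 4 proves the lower bound. Section 5 proves the other three results, and Section 6 lists what remains open.

## 2. Preliminaries

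### 2.1. Horn sentences and CNF formulas

**Definition 1.** *A* Horn clause *is an implication whose antecedent is a conjunction of variables and whose consequent is a variable or the constant* **F**. *An empty antecedent is written* **T**. *A* Horn sentence *is a conjunction of Horn clauses, and a* model *is an assignment that satisfies it.*

We write $true(x)$ for the set of variables that are true in the assignment $x$. The intersection $x\cap y$ is the assignment with $true(x\cap y)=true(x)\cap true(y)$. The models of a Horn sentence are closed under intersection.

Horn targets have $n$ variables and at most $m$ clauses. The letter $f$ denotes a general CNF formula with at most $s$ clauses, evaluated on strings $w\in\{0,1\}^N$. We regard each literal of $f$ as an equation $w_i=\beta$.

### 2.2. The learning protocols

A learner is told the number of variables and a bound on the number of clauses. A membership query returns the value of the target on a chosen assignment.

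In the *exact* model the learner also makes equivalence queries, receives adversarial counterexamples, and must find a hypothesis equivalent to the target. In the *PAC* model it receives labeled examples from an unknown distribution and must find a hypothesis with error at most $\epsilon$. We suppress the polynomial dependence on $1/\epsilon$.

Unless we say otherwise, hypotheses are arbitrary Boolean circuits, and a learner may be randomized and must succeed with probability $2/3$. Repetition and testing make the choice of this constant immaterial.

**Definition 2.** *A* received example *is a counterexample or random example already given to the learner. A membership query is* $r$-local *if it is within Hamming distance $r$ of some received example.*

We use the following form of Theorem 2 of Angluin, Frazier and Pitt (1992). The last assertion can be read off their Figure 2.

**Proposition 1.** *The deterministic algorithm HORN1 exactly identifies Horn sentences in polynomial time, using Horn hypotheses and $O(mn)$ counterexamples. Each of its membership queries is an intersection of at most $n+1$ of its negative counterexamples.*

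## 3. The sentence $H_f$

We want to turn a CNF formula $f$ into a Horn sentence $H_f$, and a string $w$ into an example $e(w)$, so that $H_f(e(w))=f(w)$. Every local query to $H_f$ must be answerable by evaluating $f$.

### 3.1. Two encodings that fail

The usual encoding gives each literal its own variable (Kearns, Li, Pitt & Valiant, 1987). Let $v_{i,\beta}$ mean that $w_i=\beta$ has been ruled out. The clause $(w_1=1)\vee(w_2=0)$ then becomes $v_{1,1}\wedge v_{2,0}\Rightarrow\mathbf F$.

A query may now leave both $v_{i,0}$ and $v_{i,1}$ false. It then asks whether a *partial* assignment already falsifies some clause, and an oracle for $f$ does not tell us this. Adding the clauses $v_{i,0}\vee v_{i,1}$ would exclude such queries, but these clauses have two positive literals.

A second attempt is to protect the encoding with a repetition code and to reject whatever is not a codeword. This works at small radius. However, a Horn sentence must accept every intersection of positive examples, and at radius close to $n$ many such intersections are legal queries. We therefore have to allow assignments that describe several strings at once.

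Our construction hashes the strings into *cells*, and gives each cell its own copy of the first encoding. A cell shared by several strings holds a partial assignment. We arrange that whenever such a cell falsifies a clause of $f$, another cell holds a complete string that falsifies the same clause. The partial assignments then never affect the answer.

### 3.2. Description of $H_f$

**Parameters.** Fix a rational $\gamma\in(4/5,1)$. Choose an integer $t\ge1$ for which
$$\eta=\gamma-(1-\gamma)(4+2/t)>0 .$$
Then choose an integer $c$ such that $c\gamma$ is an integer and $c\eta>2t+18$. We assume that $N$ exceeds a constant depending on $\gamma$, adding unused variables to $f$ if necessary. Put
$$n=N^c,\qquad D=\frac{n^\gamma}{4},\qquad \ell=n^{1-\gamma}N^2,\qquad \rho=32\,\ell N,\qquad M=\frac{\rho\,\ell}{2^{t+2}} .$$
Let $p$ be the least prime with $p\ge 2(2\ell)^{1+1/t}$.

**Equations.** Choose $\alpha_1,\dots,\alpha_\rho\in\mathbb F_p^N$ independently and uniformly. For $1\le k\le\rho$ and $0\le j\le N$ let
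$$h_{k,j}(w)=\sum_{i\le j}\alpha_{k,i}\,w_i\in\mathbb F_p .$$
This is defined for every binary string of length at least $j$.

A *hash equation* has the form $h_{k,j}=a$ with $a\in\mathbb F_p$. Different triples $(k,j,a)$ count as different equations. A *bit equation* has the form $w_i=\beta$ with $\beta\in\{0,1\}$. We call the left sides *tests*. The *range* of a test is $\mathbb F_p$ or $\{0,1\}$, respectively.

**Definition 3.** *A* system *is a set of at most two hash equations and at most $2t+2$ bit equations. Its set of solutions in $\{0,1\}^N$ is $sol(E)$. A* cell *is a system with at most one hash equation and at most $t$ bit equations.*

**Variables.** There is one variable $v_E$ for each system $E$. There are $(N+1)\rho p=O(N^2\ell^{2+1/t})$ hash equations, so the number of systems is
$$O\big(N^{2t+6}\ell^{4+2/t}\big)=O\big(N^{2t+18}\,n^{\gamma-\eta}\big).$$
By the choice of $c$, this is at most $D$.

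The rest of the $n$ variables are *guards*. Each guard $g$ has a random set $\Gamma_g$ of hash equations. Every hash equation is placed in every $\Gamma_g$ independently with probability $\theta$, where $\theta$ is the largest power of $1/2$ satisfying
$$\theta\le \frac{D}{2n(N+1)\rho}.$$

**Definition 4.** *For $w\in\{0,1\}^N$, the example $e(w)$ makes $v_E$ true exactly when $w\notin sol(E)$. It makes a guard $g$ true exactly when $w$ satisfies no equation in $\Gamma_g$.*

**Clauses.** The sentence $K$ does not depend on $f$. It has four kinds of clauses.

- **(K1)** $\mathbf T\Rightarrow v_E$, whenever $sol(E)=\emptyset$.
- **(K2)** $v_{E'}\Rightarrow v_E$, whenever $sol(E)\subseteq sol(E')$.
- **(K3)** $\big(\bigwedge_a v_{E\cup\{\lambda=a\}}\big)\Rightarrow v_E$, where $a$ runs over the range of a test $\lambda$, whenever all the sets $E\cup\{\lambda=a\}$ are systems.
- **(K4)** $g\Rightarrow v_{\{q\}}$, for each guard $g$ and each $q\in\Gamma_g$.

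The sentence $H_f$ consists of $K$ and, for each cell $B$ and each clause $C$ of $f$, the clause
$$\Big(\bigwedge_{(w_i=\beta)\in C} v_{B\cup\{w_i=\beta\}}\Big)\Rightarrow v_B. \tag{1}$$
It has at most $4n^2+sn$ clauses.

**Definition 5.** *In a given assignment, a system $E$ is* live *if $v_E$ is false, and* dead *otherwise. An equation $q$ is live if $\{q\}$ is live. A cell $B$* pins *the string $u\in\{0,1\}^j$ if $B$ is live and $B\cup\{w_i=1-u_i\}$ is dead for every $i\le j$.*

**Definition 6.** *An assignment is* heavy *if at least $2D=n^\gamma/2$ of its variables are true.*

### 3.3. An example

For illustration ignore the size requirements and take $N=3$. Let $f$ be $(w_1=1)\vee(w_2=1)$, and consider the query $e(000)\cap e(011)$. A system is live exactly when $000$ or $011$ solves it.

The cell $\{w_1=0\}$ contains both strings. It determines the first bit and leaves the other two open, and its copy of clause (1) is satisfied. If the learner could inspect this cell alone, it would learn that the partial assignment $0{*}{*}$ falsifies no clause.

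The cell $\{w_2=0\}$, however, pins $000$, and its copy of clause (1) is violated. So the answer to the query is "no," and it reveals nothing beyond the value $f(000)$. We must prove that such masking occurs in every heavy model of $K$, however the learner constructs it.

## 4. Correctness and running time

We first record what is needed from the random choices.

**Definition 7.** *An index $k$* separates *a set $W\subseteq\{0,1\}^j$ if for each $a\in\mathbb F_p$ there is a set $I_a\subseteq\{1,\dots,j\}$ of at most $t$ positions such that the strings $u\in W$ with $h_{k,j}(u)=a$ have pairwise distinct restrictions to $I_a$.*

In particular, $h_{k,j}$ then takes each value at most $2^t$ times on $W$.

**Lemma 1.** *With probability at least $1-2^{-2N}$, for every $1\le j\le N$, every set $W\subseteq\{0,1\}^j$ with $|W|\le2\ell$ is separated by at least $\rho/4$ indices.*

**Proof:** Fix $j$, a nonempty $W$, and $k$. An affine subspace of $\mathbb F_p^j$ of dimension at most $t$ projects injectively onto some set of at most $t$ coordinates. So if $k$ fails to separate $W$, then $h_{k,j}$ is constant on some $t+1$ affinely independent strings of $W$.

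For given strings this has probability $p^{-t}$. Hence $k$ fails with probability at most $(2\ell)^{t+1}p^{-t}\le1/2$.

The indices are independent. By Hoeffding's inequality, fewer than $\rho/4$ of them separate $W$ with probability at most $e^{-\rho/8}=e^{-4\ell N}$. There are at most $N2^{2\ell N}$ choices of $j$ and $W$, and the union bound finishes the proof. □

**Lemma 2.** *For any $\alpha_1,\dots,\alpha_\rho$, the following both hold with probability at least $1-2^{-2N}$ over the sets $\Gamma_g$.*

1. *Every example $e(w)$ has at most $2D$ false variables.*
2. *Every heavy model of $K$ has fewer than $M$ live hash equations.*

**Proof:** A string $w$ satisfies exactly $(N+1)\rho$ hash equations. Thus the guards are false in $e(w)$ independently, each with probability at most $D/(2n)$. By the Chernoff bound, more than $D$ are false with probability at most $e^{-D/6}$. There are at most $D$ other variables. So property 1 fails with probability at most $2^Ne^{-D/6}$.

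Now fix a set $S$ of at least $M$ hash equations. Say that a guard $g$ *misses* $S$ if $\Gamma_g\cap S=\emptyset$. For large $N$,
$$\theta M\ \ge\ \frac{D\ell}{2^{t+4}\,n(N+1)}\ =\ \frac{N^2}{2^{t+6}(N+1)}\ \ge\ 2\ln n .$$
Each guard therefore misses $S$ with probability at most $n^{-2}$. The probability that at least $D$ guards miss $S$ is at most $n^{\lceil D\rceil}n^{-2\lceil D\rceil}\le n^{-D}$. There are at most $2^D$ sets $S$. So, except with probability $(2/n)^D$, every such $S$ is missed by fewer than $D$ guards.

A heavy model of $K$ has at least $D$ true guards. By (K4), each of them misses the set of live hash equations. That set therefore has fewer than $M$ elements.

The two failure probabilities sum to less than $2^{-2N}$ for large $N$. □

From now on we assume that the conclusions of Lemmas 1 and 2 hold.

**Lemma 3.** *For every $w$, we have $H_f(e(w))=f(w)$.*

**Proof:** In $e(w)$ the live systems are exactly those that $w$ solves. This gives (K1), (K2) and (K3), and (K4) follows from the definition of the guards. Clause (1) is violated exactly when $w\in sol(B)$ and $w$ satisfies no literal of $C$. Since the empty system is a cell, some clause (1) is violated exactly when $w$ falsifies $f$. □

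Next we consider an arbitrary model of $K$. The clauses (K1)–(K3) say the following.

- **(P1)** A live system has a solution.
- **(P2)** If $E$ is live and $sol(E)\subseteq sol(E')$, then $E'$ is live. In particular, subsets of live systems are live.
- **(P3)** If $E$ is live and has room for another equation with test $\lambda$, then $E\cup\{\lambda=a\}$ is live for some $a$.

By (P3), a cell pins at most one string of each length. The next lemma shows that a pinned string also determines hash values.

**Lemma 4.** *In a model of $K$, suppose the cell $B$ pins $u\in\{0,1\}^j$. Then for every $k$ and every $0\le i\le j$:*

1. *If $B\cup\{h_{k,i}=a\}$ is live, then $a=h_{k,i}(u)$.*
2. *The equation $h_{k,i}=h_{k,i}(u)$ is live.*

**Proof:** We prove part 1 by induction on $i$. For $i=0$, (P1) gives $a=0$.

Let $i>0$. By (P3), some system $E=B\cup\{h_{k,i}=a,\ w_i=b\}$ is live. Then $B\cup\{w_i=b\}$ is live, so $b=u_i$. Every solution of $E$ solves
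$$B\cup\{h_{k,i-1}=a-\alpha_{k,i}u_i\},$$
so this system is live by (P2). The inductive hypothesis gives $a-\alpha_{k,i}u_i=h_{k,i-1}(u)$, as required.

For part 2, (P3) gives a live system $B\cup\{h_{k,i}=a\}$. Apply part 1 and (P2). □

**Definition 8.** *A* partition *is specified by a test $h_{k,j}$ and, for each $a\in\mathbb F_p$, a set $I_a$ of at most $t$ positions. It consists of the cells*
$$\{h_{k,j}=a\}\cup\{w_i=\sigma_i: i\in I_a\},\qquad a\in\mathbb F_p,\ \ \sigma\in\{0,1\}^{I_a}.$$

Applying (P3) to the hash test and then to the positions in $I_a$ gives one more property.

- **(P4)** If $E$ is live and has at most one hash equation and at most $t+2$ bit equations, then every partition contains a cell $B^*$ for which $E\cup B^*$ is live.

The next lemma is the heart of the proof.

**Lemma 5.** *Fix a heavy model of $K$. For each $0\le j\le N$ there are a partition $\mathcal P_j$ and a set $U_j\subseteq\{0,1\}^j$ with $|U_j|\le\ell$ such that every live cell of $\mathcal P_j$ pins a string in $U_j$.*

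**Proof:** We use induction on $j$. For $j=0$, take any partition and let $U_0$ contain the empty string.

Suppose $\mathcal P_j$ and $U_j$ are given, with $j<N$. Let $W=U_j\times\{0,1\}$, so that $|W|\le2\ell$. By Lemma 1 some index $k$ separates $W$. Let $\mathcal P_{j+1}$ be the partition specified by $h_{k,j+1}$ and the sets $I_a$ of Definition 7. Each of its cells involves only the first $j+1$ positions and is satisfied by at most one string of $W$.

Let $B\in\mathcal P_{j+1}$ be live. We claim:

> If $i\le j+1$ and $B\cup\{w_i=\beta\}$ is live, then some string of $W$ satisfies all the equations of $B\cup\{w_i=\beta\}$.

By (P3) and (P4), there are a bit $b$ and a cell $B^*\in\mathcal P_j$ such that
$$E=B\cup\{w_i=\beta,\ w_{j+1}=b\}\cup B^*$$
is live. Then $B^*$ is live, so it pins some $u\in U_j$. We check that the string $ub\in W$ satisfies each equation of $B\cup\{w_i=\beta\}$.

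- For a bit equation $w_{i'}=\beta'$ with $i'\le j$, the system $B^*\cup\{w_{i'}=\beta'\}$ is a subset of $E$. It is therefore live, and $u_{i'}=\beta'$.
- For a bit equation $w_{j+1}=\beta'$, (P1) applied to $E$ gives $\beta'=b$.
- For the hash equation $h_{k,j+1}=a$, every solution of $E$ solves $B^*\cup\{h_{k,j}=a-\alpha_{k,j+1}b\}$. This system is live by (P2). Lemma 4 then gives $h_{k,j+1}(ub)=a$.

This proves the claim. By (P3) its hypothesis holds for some $i$ and $\beta$, so exactly one string $u'\in W$ satisfies $B$. The claim then shows that $B\cup\{w_i=1-u'_i\}$ is dead for every $i\le j+1$. Thus $B$ pins $u'$.

Let $U_{j+1}\subseteq W$ be the set of strings obtained in this way, and suppose that $|U_{j+1}|>\ell$. At least $\rho/4$ indices $k'$ separate $W$. For each of them, $h_{k',j+1}$ takes more than $\ell/2^t$ values on $U_{j+1}$. By part 2 of Lemma 4, every such value gives a live hash equation. There are then more than $(\rho/4)(\ell/2^t)=M$ live hash equations, contrary to Lemma 2. □

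For a model $y$ of $K$, let $L(y)$ be the set of all strings of length $N$ that are pinned by some cell. This set has at most $D$ elements and can be read directly from $y$.

**Lemma 6.** *A heavy model $y$ of $K$ satisfies $H_f$ if and only if every string in $L(y)$ satisfies $f$.*

**Proof:** Suppose a cell $B$ pins $u\in L(y)$, and $u$ falsifies a clause $C$. Then $B$ is live, and $B\cup\{w_i=\beta\}$ is dead for every literal $w_i=\beta$ of $C$. So $y$ violates clause (1).

Conversely, suppose $y$ violates clause (1) for a cell $B$ and a clause $C$. Then $B$ is live. By (P4), $B\cup B^*$ is live for some $B^*\in\mathcal P_N$. By (P2) and Lemma 5, $B^*$ pins a string $u\in L(y)$.

For each $i$, (P3) gives a live system $B\cup B^*\cup\{w_i=b\}$. Since $B^*$ pins $u$, we have $b=u_i$. Hence $B\cup\{w_i=u_i\}$ is live for every $i$. But $B\cup\{w_i=\beta\}$ is dead for every literal $w_i=\beta$ of $C$. So $u$ satisfies no literal of $C$. □

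Figure 1 gives the resulting procedure. It does not need to find the partitions of Lemma 5.

```
ANSWER(y)
1  IF y violates a clause of K THEN return "no"
2  FOR each u in L(y)
3     IF a membership query shows that u falsifies f THEN return "no"
4  Return "yes"
```
*Figure 1.* Answering a heavy membership query to $H_f$.

**Theorem 1.** *Fix $\gamma\in(4/5,1)$. Suppose Horn sentences are learnable in time $T(m,n)$ with $(n-n^\gamma)$-local membership queries, in the exact model or in the PAC model. Then CNF formulas with $s$ clauses over $N$ variables are learnable in the same model by a randomized algorithm that uses unrestricted membership queries and circuit hypotheses. Its time is polynomial in $N$, $s$ and $T(4n^2+sn,\,n)$, where $n=N^{O(1)}$.*

**Proof:** Decreasing $\gamma$ slightly only enlarges the radius, so we may assume that $\gamma$ is rational. Make the random choices of Section 3.2. Lemmas 1 and 2 both hold with probability at least $1-2^{-N}$.

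The sentence $K$ can be written down in polynomial time. The only issue is deciding the conditions in (K1) and (K2). Two systems involve at most $4t+8$ tests, each a linear form over $\mathbb F_p$. The set of value vectors that these forms attain on $\{0,1\}^N$ has at most $p^{4t+8}$ elements. It can be computed by adding one coordinate of $w$ at a time, and it decides both conditions.

Run the given learner $A$ with $H_f$ as its target, stopping at its time bound.

- In the PAC model, replace each labeled example $(w,f(w))$ by $(e(w),f(w))$. The label is correct by Lemma 3.
- In the exact model, when $A$ proposes $G$, make an equivalence query with the circuit $G\circ e$. If the answer is "yes," we have identified $f$ and we stop. Otherwise we get a counterexample $w$, and by Lemma 3 we may return $e(w)$ to $A$.

Every example that $A$ receives thus has the form $e(w)$. A local query agrees with one of these in at least $n^\gamma=4D$ positions. By Lemma 2, at most $2D$ of those positions are false, so the query is heavy. By Lemma 6, the procedure in Figure 1 answers it correctly.

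The simulation is therefore a legal run of $A$, or an initial part of one. If $A$ outputs $G$, we output $G\circ e$. In the exact model, $G\equiv H_f$ implies $G\circ e\equiv f$. In the PAC model, the error of $G\circ e$ equals the error of $G$ under the distribution of $e(w)$. Repetition makes up the loss of $2^{-N}$ in the success probability. □

The proof applies equally if $A$ is given $K$ in advance and may query every heavy assignment.

To draw a consequence we use two known facts. First, an exact learner can be converted into a PAC learner with membership queries (Angluin, 1988). Second, if there are one-way functions secure against polynomial-size circuits, then a polynomial-time PAC learner for CNF formulas with membership queries yields one for polynomial-size CNF formulas without them (Angluin & Kharitonov, 1995).

**Corollary 1.** *Assume that such one-way functions exist, and that polynomial-size CNF formulas are not PAC learnable in polynomial time from examples alone. Then for no fixed $\gamma\in(4/5,1)$ are Horn sentences learnable in polynomial time with $(n-n^\gamma)$-local queries, in either model.*

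The second assumption follows from the existence of local pseudorandom generators of arbitrary polynomial stretch (Daniely & Vardi, 2021). Some assumption is unavoidable, since if $\mathrm P=\mathrm{NP}$ then Horn sentences are PAC learnable with no queries.

## 5. Further bounds

### 5.1. A radius that suffices

The exponent $4/5$ in Corollary 1 cannot be replaced by any number below $1/2$. The idea is to intersect only those counterexamples that share a fixed set of true variables.

**Lemma 7.** *Let $\Delta$ be an integer with $1\le\Delta\le n/8$. There is an explicit family $\mathcal R$ of $n\,2^{O(\Delta^2/n+1)}$ sets, each containing at least $\Delta$ variables, such that every assignment with fewer than $\Delta$ false variables is true on all of some $R\in\mathcal R$.*

**Proof:** Let $d=\lceil8\Delta^2/n\rceil\le\Delta$ and $b=\lceil\Delta/d\rceil$. Then $\Delta\le bd\le2\Delta$. Form $\lfloor n/(4\Delta)\rfloor\ge n/(8\Delta)$ disjoint groups of variables, each made of $2d$ parts of size $b$. Let $\mathcal R$ contain every union of $d$ parts from a single group. Then $|\mathcal R|\le n4^d$.

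If fewer than $\Delta$ variables are false, some group contains at most $8\Delta^2/n\le d$ of them. At least $d$ parts of that group contain none. □

**Theorem 2.** *For every integer $1\le\Delta\le n/8$, a deterministic algorithm with Horn hypotheses exactly identifies Horn sentences using $(n-\Delta)$-local membership queries, in time $\mathrm{poly}(m,n)\,2^{O(\Delta^2/n)}$. The time is polynomial when $\Delta=O(\sqrt{n\log n})$.*

**Proof:** Run one copy of HORN1 for each $R\in\mathcal R$, and one extra copy. Each equivalence query proposes the conjunction of their current hypotheses.

Give a positive counterexample to a copy whose hypothesis it violates. A negative counterexample is a counterexample for every copy. Give it to the extra copy if it has at least $\Delta$ false variables. Otherwise give it to a copy whose set $R$ it makes true.

Each copy sees an initial part of a legal run, so by Proposition 1 it receives $O(mn)$ counterexamples. This gives termination and the time bound.

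Each membership query is an intersection of negative counterexamples given to one copy. Let $x$ be one of them. For the copy belonging to $R$, the query agrees with $x$ on $R$. For the extra copy, it agrees with $x$ on the false variables of $x$. In both cases the distance is at most $n-\Delta$. □

### 5.2. Sentences without positive literals

Suppose every consequent is **F**. Up to complementing the variables, these are the monotone CNF formulas. For them a much smaller radius is useful.

**Theorem 3.** *For $n\ge2$ and every integer $1\le r\le n$, Horn sentences without positive literals are exactly learnable by a randomized algorithm with $r$-local queries in time $n^{O((n/r)\log 2m)}$.*

**Proof:** Let $d=\lceil(n/r)\ln 2m\rceil$. Start with the empty hypothesis. On a positive counterexample, delete the clauses it violates. On a negative counterexample $y_0$, do the following for $i=0,\dots,r-1$.

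1. Query every assignment obtained from $y_i$ by making one true variable false. Let $A_i$ be the set of variables for which the result is positive. Then $A_i$ is the intersection of the target antecedents contained in $true(y_i)$.
2. For each set $J$ of at most $d$ variables, add the clause with antecedent $A_i\cup J$ and consequent **F**.
3. If $A_i=true(y_i)$, stop. Otherwise make a uniformly random variable of $true(y_i)\setminus A_i$ false, giving a negative example $y_{i+1}$.

All these queries are $r$-local. Call the round *successful* if, for some $i$, a target antecedent $X\subseteq true(y_i)$ has $|X\setminus A_i|\le d$. A round that stops in step 3 is successful.

In an unsuccessful round, some target antecedent survives all $r$ deletions, although each deletion hits it with conditional probability more than $d/n$. This has probability at most $me^{-dr/n}\le1/2$.

A successful round adds a target clause that $y_0$ violates. That clause is new and is never deleted. The expected number of rounds is therefore at most $2m$, and with probability at least $2/3$ there are at most $6m$. Each round adds at most $r(n+1)^d$ clauses, and each positive counterexample removes at least one. The time bound follows. □

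### 5.3. The number of examples in an intersection

HORN1 intersects at most $n+1$ negative examples in one query. A simpler form of the masking in Section 3.3 shows that this is close to necessary.

We use the theorem of Angluin (1990) that CNF formulas cannot be identified by polynomially many equivalence queries with polynomial-size CNF hypotheses, whatever computation is done between queries. The random tags below form a selective family of the kind used by Komlós and Greenberg (1985).

**Theorem 4.** *Fix $\delta\in(0,1)$. Call a learner* shallow *if each of its membership queries is an intersection of between $1$ and $n^{1-\delta}$ received negative examples.*

1. *A shallow polynomial-time learner for Horn sentences, in either model, yields a randomized polynomial-time learner for CNF formulas in that model with no membership queries.*
2. *No deterministic shallow learner with Horn hypotheses exactly identifies Horn sentences in polynomial time.*

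**Proof:** By adding unused variables, assume that $N$ is large, that $N\ge s$, and, in the PAC model, that $N\ge1/\epsilon$. Let $n=N^c$ for an integer $c>2/\delta$, and let $k=\lfloor n^{1-\delta}\rfloor$.

Arrange *blocks* in $N$ rows of $16k$ blocks each. Block $b$ has a variable $z_b$ and $2N$ variables $v_{b,i,\beta}$. This uses at most $n$ variables, and the rest will be true in every example. For each block $b$ and each clause $C$ of $f$, the target has the clause
$$\Big(\bigwedge_{(w_i=\beta)\in C}v_{b,i,\beta}\Big)\Rightarrow z_b .$$

A *tag* $\tau$ selects one block from each row. In the example $x(w,\tau)$, the false variables are $z_b$ and $v_{b,i,w_i}$, for all $b\in\tau$ and all $i$. The target has value $f(w)$ on this example.

Let $Q=\mathrm{poly}(N)$ exceed the learner's running time, and choose $Q$ independent uniform tags. We claim that with probability $1-2^{-\Omega(N)}$, every nonempty collection of at most $k$ of them has a block selected by exactly one member.

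Consider $j$ tags, where $2\le j\le k$. If a row has no such block, then at least $j/2$ of the tags repeat the choice of an earlier one in that row. This has probability at most $2^j(1/16)^{j/2}=2^{-j}$. The rows are independent, so the total failure probability is at most $\sum_{j\ge2}Q^j2^{-jN}$. This proves the claim.

Now run the learner, using the next unused tag $\tau$ for each example. In the PAC model, supply $x(w,\tau)$. In the exact model, turn a hypothesis $G$ into $w\mapsto G(x(w,\tau))$, stop if this is equivalent to $f$, and otherwise turn the counterexample $w$ into $x(w,\tau)$.

Answer every membership query "no." This is correct, because on a block selected by exactly one of the intersected examples, the query equals that negative example and so violates a clause.

Translate the final hypothesis with a fresh uniform tag. In the exact model the result is equivalent to $f$. In the PAC model its expected error equals the error of $G$, so it suffices to run the learner with accuracy $\epsilon/10$ and apply Markov's inequality. This proves part 1.

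For part 2, fix for each $N$ a list of tags with the claimed property. Each coordinate of $x(w,\tau)$ is a constant or a literal in $w$, so a Horn hypothesis translates into a CNF formula that is no larger. The simulation would then identify CNF formulas with polynomially many polynomial-size CNF equivalence queries, contrary to Angluin's theorem. □

## 6. Conclusions

Unless CNF formulas are learnable with membership queries, every polynomial-time learner for Horn sentences must sometimes query an assignment that differs in more than $n-n^{0.81}$ variables from every example it has received. Radius $n-c\sqrt{n\log n}$ is enough. Under that assumption, then, the distant queries of HORN and HORN1 can be brought closer to the data only by an additive term $n^{\Theta(1)}$, which is a vanishing fraction of $n$.

We have not determined the exponent of this term. It lies between $1/2$ and $4/5$. The value $4/5$ arises because our construction spends about $\ell^4$ variables on pairs of hash equations in order to decode a list of $\ell$ strings. A smaller decoder would lower it.

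It is also open whether the radius bound can be made unconditional when hypotheses must be Horn sentences, as part 2 of Theorem 4 does for intersections.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning, 5*, 121–150.

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning, 9*, 147–164.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

Awasthi, P., Feldman, V., & Kanade, V. (2013). Learning using local membership queries. In *Proceedings of the 26th Conference on Learning Theory*. arXiv:1211.0996.

Bary-Weisberg, G., Daniely, A., & Shalev-Shwartz, S. (2016). Distribution free learning with local queries. arXiv:1603.03714.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *Proceedings of the 34th Conference on Learning Theory*.

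Fredman, M.L., Komlós, J., & Szemerédi, E. (1984). Storing a sparse table with O(1) worst case access time. *Journal of the ACM, 31*, 538–544.

Goldreich, O., & Levin, L.A. (1989). A hard-core predicate for all one-way functions. In *Proceedings of the 21st ACM Symposium on Theory of Computing* (pp. 25–32).

Grohe, M., & Marx, D. (2014). Constraint solving via fractional edge covers. *ACM Transactions on Algorithms, 11*, Article 4.

Kearns, M., Li, M., Pitt, L., & Valiant, L.G. (1987). On the learnability of Boolean formulae. In *Proceedings of the 19th ACM Symposium on Theory of Computing* (pp. 285–295).

Komlós, J., & Greenberg, A.G. (1985). An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Transactions on Information Theory, 31*, 302–306.

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences, 79*, 144–151.

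Sipser, M. (1988). Expanders, randomness, or time versus space. *Journal of Computer and System Sciences, 36*, 379–383.

Valiant, L.G. (1984). A theory of the learnable. *Communications of the ACM, 27*, 1134–1142.
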